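\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bw}{\mathsf{BW}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dvrg}{div}

\title{Splat Gradients from Conservation of Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniels and Rigollet train splat regression models along a Wasserstein-Fisher-Rao gradient, and their main theorem gives four formulas for it. We show that these formulas are the first-order term of a single identity, which says that a splat keeps its mass when it is moved by an affine map. The resulting proof takes half a page. It treats transport and reweighting together, and it needs neither the derivative of a matrix inverse nor integration by parts. It is also rigorous, whereas the original calculation is formal. We correct a sign in the statement and identify the regularity that it requires. For data on a bounded set, no condition on the tails of the mother splat is needed.
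\end{abstract}

\section{Introduction}

Many models in graphics and scientific computing are sums of localized bumps whose positions and shapes are learned by gradient descent. The best known is 3D Gaussian Splatting \cite{KKLD23}. Daniels and Rigollet \cite{DR25} place such models in a common framework. Starting from a density $\rho$ on $\R^d$, they consider the functions
\begin{equation}\label{eq:model}
 f_\mu(x)=\int v\,\rho_{A,b}(x)\,\mu(dv,dA,db),
 \qquad
 \rho_{A,b}(x)=\frac{\rho\big(A^{-1}(x-b)\big)}{|\det A|},
\end{equation}
and fit them by minimizing a loss $\cF(f_\mu)$ over probability measures $\mu$. Their main theorem \cite[Theorem 1]{DR25} computes the Wasserstein-Fisher-Rao gradient of this objective. It has one formula for the mass of a particle and one for each of $v$, $A$ and $b$.

The original proof has three parts. It computes the differential of $\mu\mapsto f_\mu$ under reweighting. It then differentiates $\rho_{A,b}(x)$ in $A$ and $b$, through the inverse and the determinant in \eqref{eq:model}. Finally it computes a second differential, under transport, by integrating by parts on the parameter space.

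The matrix calculus comes from holding $x$ fixed while the splat moves past it. \textbf{We evaluate the splat at a point that moves with it.} If the map $x\mapsto x+tw(x)$, with $w(x)=M(x-b)+c$, carries the density $\sigma$ to $\sigma_t$, then for small $t$
\[
 \det(I+tM)\,\sigma_t\big(x+tw(x)\big)=\sigma(x).
\]
Changes in the mass and the output vector of the particle only contribute two factors that are affine in $t$. The terms of order $t$ then give all four formulas. This note makes three contributions.
\begin{enumerate}
\item We prove the gradient theorem (Theorem \ref{thm:main}) from this identity, for general $\mu$, $\cF$ and data measure $\pi$. The whole argument, including the exchange of limits and integrals, is in Appendix \ref{app:proofs}. It uses no result of \cite{DR25} and no theorem of optimal transport.
\item We make the regularity hypothesis precise, show that it is necessary for the gradients to be locally bounded, and remove the tail condition for bounded data (Proposition \ref{prop:adm}).
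\item We verify that for radial $\rho$ the coordinate formulas give the intrinsic gradient for the Bures-Wasserstein metric (Proposition \ref{prop:bw}). The original proof leaves this step implicit.
\end{enumerate}

\section{Related Work}

The ingredients of our proof are classical. Our contribution is to combine them so that one calculation suffices.

\textbf{Splat Regression.} The model and the formulas are due to Daniels and Rigollet, and we know of no earlier proof besides theirs \cite[Appendix B.2]{DR25}. Tran Hong, Nguyen-Chi and Nguyen \cite{TNN26} use the mass component of the gradient to decide where Gaussians should be added or removed. They read the first variation as a Fr\'echet derivative.

\textbf{Gradients on Spaces of Measures.} In the mean-field theory of Chizat and Bach \cite{CB18} and Chizat \cite{Chi22}, such gradients are expressed through the parameter derivatives of a single feature. For splats, this route still leaves the matrix calculation to be done. Perturbations that move and reweight a measure at the same time are standard in Wasserstein-Fisher-Rao geometry; see Sartor \cite{Sar26} and the references there. We borrow such a perturbation, but none of the accompanying theory.

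\textbf{Pathwise Derivatives.} Differentiating conservation of mass along trajectories is the classical derivation of the continuity equation. Jankowiak and Obermeyer \cite{JO18} use that equation to describe parameter derivatives of densities, extending the reparameterization trick \cite{KW14}. Figurnov, Mohamed and Mnih \cite{FMM18} avoid an inversion by differentiating an identity implicitly. Our calculation applies these ideas to a weighted affine family.

\textbf{Bures-Wasserstein Geometry.} The Wasserstein metric on Gaussians is a quotient of the Frobenius metric on the factor $A$ \cite{Tak11,BJL19}, and flows of Gaussian particles in this metric appear in \cite{LCBBR22}. Yi and Liu \cite{YL23} identify the Euclidean and Bures-Wasserstein gradients in Gaussian variational inference by checking that a matrix is symmetric. Proposition \ref{prop:bw} makes the same check for radial splats.

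\section{Gradients of Splat Models}

Throughout, $\pi$ is a $\sigma$-finite Borel measure on $\R^d$. We write $\cL^2_\pi$ for its space of square-integrable functions, with values in $\R$ or $\R^p$, and $\langle\cdot,\cdot\rangle_\pi$ for the inner product. Matrices carry the Frobenius inner product. The expression $\sigma\nabla\log\sigma$ means $\nabla\sigma$, also where $\sigma$ vanishes. A functional $\cF:\cL^2_\pi\to\R$ has \emph{first variation} $g=\delta\cF[f]\in\cL^2_\pi$ at $f$ if $\partial_{t=0}\cF(f+th)=\langle g,h\rangle_\pi$ for all $h\in\cL^2_\pi$.

\begin{defn}[Splats]
A \emph{mother splat} is a probability density $\rho$ on $\R^d$ with mean zero and identity covariance. A \emph{particle} is a point $\theta=(v,A,b)$ of $\Theta=\R^p\times\GL_d\times\R^d$. A \emph{splat measure} is a probability measure $\mu$ on $\Theta$ for which \eqref{eq:model} defines an element $f_\mu$ of $\cL^2_\pi$.
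\end{defn}

The matrix $A$ must be invertible for the splat $\rho_{A,b}$ to be a density. We do not ask that $\mu$ have finite or compact support.

\subsection{Regularity of the Mother Splat}

The theorem in \cite{DR25} assumes that $\rho$ is sub-exponential. The term is not defined there, but it includes some smoothness, since the indicator of a ball is said to violate it. We call $\rho$ \emph{sub-exponential} if it is locally Lipschitz and $\rho(z)+\|\nabla\rho(z)\|\le Ce^{-c\|z\|}$ almost everywhere, for some $C,c>0$. Decay of $\rho$ alone would not make the integrals in the theorem converge (Appendix \ref{app:counter}). Our proof uses only the following property.

\begin{defn}[Admissibility]
The mother splat $\rho$ is \emph{admissible} for $\pi$ if $(A,b)\mapsto\rho_{A,b}$ is a locally Lipschitz map from $\GL_d\times\R^d$ to $\cL^2_\pi$.
\end{defn}

\begin{prop}[Which splats are admissible]\label{prop:adm}
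A mother splat $\rho$ is admissible if either
\begin{enumerate}
\item[(a)] $\rho$ is locally Lipschitz, and $\pi$ is finite with bounded support; or
\item[(b)] $\rho$ is sub-exponential, and $\int e^{-\varepsilon\|x\|}\,\pi(dx)<\infty$ for all $\varepsilon>0$.
\end{enumerate}
Conversely, suppose that for every continuous linear $\cF$ the one-particle loss $\theta\mapsto\cF(v\rho_{A,b})$ is defined on $\Theta$ and has a locally bounded gradient. Then $\rho$ is admissible.
\end{prop}

The proof is in Appendix \ref{app:adm}. Case (b) covers Lebesgue measure and all finite measures. Case (a) covers both data measures used in \cite{DR25}, namely empirical measures and the uniform measure on a cube.

\subsection{The Gradient Formulas}

A \emph{direction} at $\mu$ is a pair of bounded Borel functions $\alpha:\Theta\to\R$ and $u=(u_v,u_A,u_b):\Theta\to\R^p\times\R^{d\times d}\times\R^d$ that vanish outside a compact subset of $\Theta$ and satisfy $\E_\mu\alpha=0$. It reweights particles at rate $\alpha$ and moves them with velocity $u$. For small $|t|$ we set
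\begin{equation}\label{eq:curve}
 \mu_t=(\id+tu)_\#\big((1+t\alpha)\mu\big),
 \qquad
 \dot f=\lim_{t\to0}\frac{f_{\mu_t}-f_\mu}{t}\quad\text{(weakly in $\cL^2_\pi$)}.
\end{equation}

\begin{defn}[Wasserstein-Fisher-Rao gradient]\label{def:grad}
A function $a$ with $\E_\mu a=0$ and a locally $\mu$-integrable vector field $G$ are the \emph{Fisher-Rao} and \emph{Wasserstein gradients} of $\mu\mapsto\cF(f_\mu)$ if, for every direction, $\dot f$ exists and
\begin{equation}\label{eq:def}
 \partial_{t=0}\,\cF(f_\mu+t\dot f)=\int\big(\alpha a+\langle u,G\rangle\big)\,d\mu .
\end{equation}
\end{defn}

The left side is the derivative computed in the proof in \cite{DR25}, and \eqref{eq:def} determines $a$ and $G$ up to $\mu$-null sets (Appendix \ref{app:conv}).

\begin{thm}[Gradient formulas of Daniels and Rigollet]\label{thm:main}
Let $\rho$ be admissible, let $\mu$ be a splat measure, and let $\cF:\cL^2_\pi\to\R$ have first variation $g$ at $f_\mu$. Put
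\[
 V(v,A,b)=\int\langle g(x),v\rangle\,\rho_{A,b}(x)\,\pi(dx).
\]
Suppose that the expressions below have a meaning, that is, $\E_\mu|V|<\infty$ and $\rho_{A,b}$ is differentiable at $x$ for $\mu\otimes\pi$-almost every $(\theta,x)$. Then both gradients exist. The Fisher-Rao gradient is $V-\E_\mu V$, and the Wasserstein gradient $G$ has components
\begin{align*}
 G_v&=\int g(x)\,\rho_{A,b}(x)\,\pi(dx),\\
 G_A&=-\int\langle g(x),v\rangle\big(I+\nabla\log\rho_{A,b}(x)\,(x-b)^T\big)A^{-T}\rho_{A,b}(x)\,\pi(dx),\\
 G_b&=-\int\langle g(x),v\rangle\,\nabla\log\rho_{A,b}(x)\,\rho_{A,b}(x)\,\pi(dx).
\end{align*}
If $\cF$ is Fr\'echet differentiable at $f_\mu$, then \eqref{eq:def} also equals $\partial_{t=0}\,\cF(f_{\mu_t})$.
\end{thm}

\begin{ex}[The sign of $G_A$]
The statement of \cite[Theorem 1]{DR25} omits the minus sign in $G_A$, although the last display of its proof has it. To check the sign, take $d=p=1$, $\pi=\delta_0$, $\cF(f)=f(0)$, a Gaussian $\rho$, and one particle $(1,A,0)$ with $A>0$. The loss is $\rho(0)/A$. Its derivative is $-\rho(0)/A^2$, which is our $G_A$.
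\end{ex}

\begin{ex}[Regression with heavy-tailed splats]
Let $\pi$ be uniform on distinct points $x_1,\dots,x_n$, and let $\cF(f)=\frac1n\sum_j L(f(x_j),y_j)$ with $L$ differentiable in its first argument. Then $\cF$ is Fr\'echet differentiable and $g(x_j)=\nabla_1L(f_\mu(x_j),y_j)$. By Proposition \ref{prop:adm}(a), the theorem applies to every finitely supported $\mu$ and every $C^1$ mother splat, including standardized Student densities.
\end{ex}

Like the proof in \cite{DR25}, Definition \ref{def:grad} uses the Euclidean inner product in the coordinates $(v,A,b)$. One can also work on the set of splats $\bw_\rho=\{\rho_{A,b}\}$ with its Wasserstein geometry \cite{Ott01}. There a tangent vector at $\sigma$ is a gradient field $w$, which moves $\sigma$ to $(\id+tw)_\#\sigma$, and the inner product is that of $\cL^2_\sigma$. Using these motions and this inner product in \eqref{eq:curve} and \eqref{eq:def} defines the \emph{intrinsic} gradient on $\cP(\R^p\times\bw_\rho)$.

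\begin{prop}[The formulas are intrinsic]\label{prop:bw}
In Theorem \ref{thm:main}, suppose that $\rho$ is radial. Then the field $w^*(x)=G_AA^{-1}(x-b)+G_b$ depends on the particle only through $(v,\rho_{A,b})$, it is tangent to $\bw_\rho$, and $(G_v,w^*)$ is the intrinsic Wasserstein gradient.
\end{prop}

We prove Theorem \ref{thm:main} and Proposition \ref{prop:bw} in Appendix \ref{app:proofs}. Without radial symmetry, Theorem \ref{thm:main} still holds but its intrinsic reading can fail (Appendix \ref{app:counter}).

\section{Conclusion}

The gradient of a splat model follows from one change of variables, differentiated once. The argument uses only that particles move by affine maps and that their densities depend on the parameters in a Lipschitz way. Discontinuous splats, such as the indicator of a ball, are excluded both here and in \cite{DR25}. The change of variables remains valid for them, and it is a natural starting point for finding their boundary terms.

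\appendix

\section{Admissible Mother Splats}\label{app:adm}

This appendix checks the hypothesis of Theorem \ref{thm:main}. The proof of the theorem does not depend on it.

\begin{proof}[Proof of Proposition \ref{prop:adm}]
Let $(A,b)$ range over a closed Euclidean ball $B\subset\GL_d\times\R^d$. On $B$, the factor $|\det A|^{-1}$ is bounded and Lipschitz. The point $z=A^{-1}(x-b)$ is $C(1+\|x\|)$-Lipschitz in $(A,b)$ and satisfies $\|x\|/C-C\le\|z\|\le C(1+\|x\|)$, where $C$ depends only on $B$. Hence $(A,b)\mapsto\rho_{A,b}(x)$ is bounded by $m(x)$ and is $m(x)$-Lipschitz on $B$, where $m$ can be taken constant on the support of $\pi$ in case (a), and $m(x)=C'(1+\|x\|)e^{-c'\|x\|}$ with $c'>0$ in case (b). In both cases $m\in\cL^2_\pi$, so $\rho$ is admissible.

For the converse, fix a unit vector $v$ and take $\cF=\langle hv,\cdot\rangle_\pi$ with $h\in\cL^2_\pi$ scalar. By the mean value theorem, the quotients $(\rho_{A,b}-\rho_{A',b'})/\|(A,b)-(A',b')\|$, over distinct points of $B$, have bounded inner products with $h$. Since $h$ is arbitrary, the uniform boundedness principle bounds their norms.
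\end{proof}

\section{Gradient Calculations}

\subsection{Conventions and Background}\label{app:conv}

The gradients in Definition \ref{def:grad} are unique. Varying $u$ determines $G$, varying $\alpha$ determines $a$ up to a constant, and $\E_\mu a=0$ fixes the constant. As in \cite[Theorem 1]{DR25}, we omit the factor $1/4$ from the Fisher-Rao metric.

The curve \eqref{eq:curve} has initial velocity $\xi=\alpha\mu-\dvrg(u\mu)$, and $f_\mu+t\dot f$ is the function written $f_{\mu+t\xi}$ in \cite{DR25}. That paper takes $u$ in the $\cL^2_\mu$-closure of the gradients of test functions. Projecting $u$ onto this closure changes neither $\xi$ nor the pairing of $u$ with a member of the closure. So a gradient in the sense of \cite{DR25}, whenever it exists, satisfies \eqref{eq:def} and agrees with ours.

We will use a textbook fact: \emph{a bounded sequence in $\cL^2_\pi$ that converges almost everywhere converges weakly to the same limit.} Indeed, the limit is in $\cL^2_\pi$ by Fatou's lemma, so we may subtract it and suppose that $r_n\to0$ almost everywhere. For $g\in\cL^2_\pi$ and $R>0$, we have pointwise
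\[
 |\langle g,r_n\rangle|\le\|g\|\min\big(\|r_n\|,R\|g\|\big)+\|r_n\|^2/R .
\]
Integrate, let $n\to\infty$ using dominated convergence, and then let $R\to\infty$.

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:bw}}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a direction $(\alpha,u)$. Then $f_{\mu_t}=\int\psi_t\,d\mu$, where the particle $\theta=(v,A,b)$ contributes
\[
 \psi_t=(1+t\alpha)(v+tu_v)\,\rho_{A+tu_A,\,b+tu_b},
\]
with $\alpha$ and $u$ evaluated at $\theta$. Put $\sigma=\rho_{A,b}$, $M=u_AA^{-1}$ and $w(x)=M(x-b)+u_b$. As the parameters move, the point $x=Az+b$ moves to $x+tw(x)$, and volumes are multiplied by $\det(I+tM)$. Therefore, for small $|t|$,
\begin{equation}\label{eq:key}
 \det(I+tM)\,\psi_t\big(x+tw(x)\big)=(1+t\alpha)(v+tu_v)\,\sigma(x).
\end{equation}
If $\sigma$ is differentiable at $x$, then $(t,y)\mapsto\psi_t(y)$ is differentiable at $(0,x)$, by \eqref{eq:model}. Write $\dot\psi=\partial_{t=0}\psi_t$. Since $\psi_0=v\sigma$ and $\det(I+tM)=1+t\tr M+O(t^2)$, the terms of order $t$ in \eqref{eq:key} give
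\begin{align*}
 \dot\psi&=(\alpha v+u_v)\,\sigma-v\,\big(\sigma\tr M+\langle\nabla\sigma,w\rangle\big)\\
 &=\alpha v\sigma+u_v\sigma-v\,\big\langle u_A,\big(\sigma I+\nabla\sigma\,(x-b)^T\big)A^{-T}\big\rangle-v\,\langle u_b,\nabla\sigma\rangle .
\end{align*}
Paired with $g$, these four terms are $\alpha V$, $\langle u_v,G_v\rangle$, $\langle u_A,G_A\rangle$ and $\langle u_b,G_b\rangle$.

It remains to average over $\theta$. The direction is bounded and compactly supported, so by admissibility the quotients $q_t=(\psi_t-\psi_0)/t$ are bounded in $\cL^2_\pi$, uniformly in $\theta$ and small $t$. For $\mu$-almost every $\theta$ they converge to $\dot\psi$ $\pi$-almost everywhere, hence weakly. Taking $u$ along one coordinate at a time shows, in particular, that the integrals defining $G$ converge and are locally bounded off a $\mu$-null set. By Fubini's theorem and bounded convergence,
\[
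 \Big\langle g,\frac{f_{\mu_t}-f_\mu}{t}\Big\rangle_\pi=\int\langle g,q_t\rangle_\pi\,d\mu
 \;\longrightarrow\;\int\big(\alpha V+\langle u,G\rangle\big)\,d\mu .
\]
The quotients on the left are bounded, and the argument applies with any element of $\cL^2_\pi$ in place of $g$, so the weak limit $\dot f$ exists. Since $\E_\mu\alpha=0$, we may replace $V$ by $V-\E_\mu V$, and this gives \eqref{eq:def}. Finally, $\|f_{\mu_t}-f_\mu\|_\pi=O(|t|)$, so a Fr\'echet differentiable $\cF$ satisfies $\cF(f_{\mu_t})-\cF(f_\mu)=\langle g,f_{\mu_t}-f_\mu\rangle_\pi+o(t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bw}]
For radial $\rho$, the splats $\sigma=\rho_{A,b}$ correspond bijectively to the pairs $(\Sigma,b)$ with $\Sigma=AA^T$. A measure on $\R^p\times\bw_\rho$ thus lifts to $\Theta$ by $A=\Sigma^{1/2}$. For symmetric $S$, the velocity $(u_A,u_b)=(SA,c)$ moves $\sigma$ along the gradient field $w(x)=S(x-b)+c$. It gives $\dot\Sigma=S\Sigma+\Sigma S$, which takes every symmetric value exactly once, as one sees by diagonalizing $\Sigma$. So these fields form the tangent space.

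By radial symmetry, $\nabla\sigma(x)=\lambda(x)\Sigma^{-1}(x-b)$ for a scalar $\lambda(x)$ wherever $\sigma$ is differentiable. Hence
\[
 G_AA^{-1}=-\int\langle g,v\rangle\big(\sigma\,\Sigma^{-1}+\lambda\,\Sigma^{-1}(x-b)(x-b)^T\Sigma^{-1}\big)\,d\pi .
\]
This matrix is symmetric and, like $G_b$, depends only on $(v,\sigma)$. So $w^*$ is a well-defined tangent vector. Since $Z\sim\rho$ has mean zero and identity covariance,
\[
 \int\langle w,w^*\rangle\,\sigma\,dx=\E\langle u_AZ+u_b,\,G_AZ+G_b\rangle=\langle u_A,G_A\rangle+\langle u_b,G_b\rangle .
\]
Substituting this in \eqref{eq:def} proves the claim.
\end{proof}

\section{Counterexamples to Broader Readings}\label{app:counter}

The formal statement in \cite{DR25} leaves three points open to interpretation. We show that the broader reading of each is false. In these examples $p=1$ and $\mu$ is the point mass at $(1,I,0)$.

\textbf{Decay of $\rho$ alone.} Let $d=1$ and let $\pi$ be Lebesgue measure. Obtain $\rho$ from $e^{-z^2}\big(2+\cos e^{2z^2}\big)$ by normalizing its mass and variance. This density is smooth with Gaussian tails, but $\rho'\notin\cL^2_\pi$. Hence some $g\in\cL^2_\pi$ has $g\rho'\ge0$ and $\int g\rho'\,dx=\infty$. For $\cF=\langle g,\cdot\rangle_\pi$, the integral defining $G_b$ diverges.

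\textbf{Derivatives along curves from a first variation alone.} The last sentence of Theorem \ref{thm:main} needs more than a first variation, by a familiar example from calculus. Let $d=1$, $\pi=\delta_0+\delta_1$, and let $\rho$ be Gaussian. With $r=f(1)-\rho(1)$ and $s=f(0)-\rho(0)$, put $\cF(f)=r^3s/(r^4+s^2)$ and $\cF(\rho)=0$. This functional has a first variation everywhere, and $\delta\cF[\rho]=0$. Along $b=t$, however, $r\sim\rho(1)t$ and $s\sim-\rho(0)t^2/2$, so $\partial_{t=0}\,\cF(f_{\mu_t})\ne0$.

\textbf{The intrinsic metric for non-radial $\rho$.} Let $d=2$, let $\pi$ be Lebesgue measure, and let $\rho$ be a product of standardized logistic densities. The velocity $w(x)=Mx+c$ changes the splat at rate $-\dvrg(\rho w)$. If this rate is zero, integrating against $x$ and $xx^T$ gives $c=0$ and $M^T=-M$, and then $M=0$ because $\rho$ is not rotation invariant. So $(M,c)\mapsto\dvrg(\rho w)$ is injective, and every value of $(G_A,G_b)$ arises from some linear $\cF$. The formulas could therefore give the intrinsic gradient for all $\cF$ only if the Wasserstein and coordinate metrics agreed at $(I,0)$. They do not. The coordinate norm of $w$ is its $\cL^2_\rho$ norm, while its Wasserstein norm is that of its projection onto the closure of the gradient fields. As $\rho$ is positive and continuous, every field in this closure is curl-free in the sense of distributions. A nonzero rotation field is not, so its Wasserstein norm is strictly smaller.

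\end{document}
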